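\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{Pr}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Knock}{\textnormal{\textsc{Knockout}}}

\title{On Best Arm Retention with an Unknown Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Best Arm Retention (BAR), a player samples $n$ stochastic arms and keeps $m$ of them, one of which should be nearly optimal. Existing bounds assume that the capacity $m$ is known before the first pull. We ask what retention costs when the number $k=n-m$ of arms to evict is revealed only once the evictions are due.
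\begin{itemize}
\item We determine the sample complexity of meeting a whole family of PAC or expected-gap requirements. Requirements with comparable $k$ share their samples, while costs at different scales of $k$ add up. For many evictions and high confidence we also find the leading constant: knowing $k$ only within a factor $R$ costs a factor $1+\log R$.
\item When the number of evictions is a random variable $K$, a small expected gap $r$ takes $\Theta(\E[KK'\min(K,K')]/(nr)^2)$ samples, where $K'$ is an independent copy of $K$.
\item When the capacity shrinks during play, we determine the minimax gap of every eviction schedule up to a constant. If the schedule is unknown, the optimal competitive ratio is $\Theta(\sqrt{\log n})$.
\end{itemize}
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A bandit algorithm with limited memory must discard arms before it knows which one is the best. \emph{Best Arm Retention} (BAR) isolates this step. The player pulls $n$ arms with unknown reward distributions, retains $m$ of them, and evicts the other $k=n-m$. Its loss is the \emph{gap} $G_k$ between the largest mean overall and the largest retained mean. The case $m=1$ is Best Arm Identification (BAI).

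Chen, He and Zhang~\cite{CHZ25} showed that, outside degenerate ranges of the parameters, the guarantees $\P[G_k\ge\eps]\le\delta$ and $\E[G_k]\le r$ have sample complexities
\begin{equation}\label{eq:known}
\Theta\Big(\frac{k}{\eps^2}\log\frac{k}{n\delta}\Big)
\qquad\text{and}\qquad
\Theta\Big(\frac{k^3}{(nr)^2}\Big).
\end{equation}
They call the second problem $r$-BAR. Their algorithms depend on $k$ from the start, since they spend the entire budget on $k+1$ random arms.

The capacity, however, need not be under the player's control. Memory may be shared with other tasks, or the size of a follow-up study may be decided after the screening ends. To prepare for one eviction, the player should examine a few arms closely. To prepare for $n/2$ evictions, it should examine many arms briefly. This suggests our question: \emph{what does retention cost if the samples must be collected before the capacity is known?}

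We begin with PAC guarantees. A \emph{requirement} $(k,\eps,\delta)$ asks that, if $k$ evictions are announced after sampling, then $\P[G_k\ge\eps]\le\delta$ on every instance. For a finite nonempty set $\R$ of requirements, define
\begin{equation}\label{eq:w}
w_j=\max_{(k,\eps,\delta)\in\R:\ k\ge j}\ \frac1{\eps^2}\log\frac{k}{n\delta},
\qquad W=\sum_{j=1}^{n-1}w_j,
\end{equation}
where an empty maximum is zero. The first bound in \eqref{eq:known} charges a fixed price for each eviction. The quantity $W$ charges the $j$-th eviction the highest price among the requirements that involve it.

\begin{theorem}\label{thm:pac}
Fix $\beta\in(0,1)$, and suppose that every requirement in $\R$ has $\eps\le\frac14$ and $\delta\le(1-\beta)\frac kn$. With constants depending only on $\beta$, the sample complexity of $\R$ is
\[
\Theta(W)=\Theta\bigg(\sum_{i\ge0}\ \max_{(k,\eps,\delta)\in\R:\ 2^i\le k<2^{i+1}}\ \frac{k}{\eps^2}\log\frac{k}{n\delta}\bigg).
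\]
\end{theorem}

Thus the individual costs combine by taking a maximum within each scale of $k$ and a sum across scales. The main content is the lower bound. All requirements concern the same arms, yet no adaptive strategy saves more than a constant factor by reusing samples between scales. At high confidence, $W$ also gives the exact first-order cost.

\begin{theorem}\label{thm:sharp}
Along any sequence of problems with $\max_\R\eps\to0$, $\min_\R\log\frac{k}{n\delta}\to\infty$ and $w_1/W\to0$, the sample complexity of $\R$ is $(\frac12+o(1))W$.
\end{theorem}

\begin{corollary}\label{cor:price}
Suppose that $\max_\R\eps\to0$, $\min_\R\log\frac{k}{n\delta}\to\infty$, and every $k$ in $\R$ lies between integers $k_-\to\infty$ and $k_+$. Let $T$ be the largest sample complexity of a single requirement in $\R$. Then the sample complexity of $\R$ is at most
\[
(1+o(1))\Big(1+\log\frac{k_+}{k_-}\Big)\,T.
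\]
Equality holds if every $k\in[k_-,k_+]$ occurs and all requirements have the same value of $\frac k{\eps^2}\log\frac k{n\delta}$.
\end{corollary}

For example, preparing for every $m\le n/2$ costs at most a factor $1+\log2$ in this regime. The price becomes large only when one must also prepare for capacities close to $n$. The expected gap obeys the same addition rule.

\begin{theorem}\label{thm:r}
Let $\K\subseteq[n-1]$ be nonempty, and let $0<r_k\le\frac{k}{8n}$ for $k\in\K$. The sample complexity of guaranteeing $\E[G_k]\le r_k$ for all $k\in\K$ is
\[
\Theta\bigg(\sum_{i\ge0}\ \max_{k\in\K:\ 2^i\le k<2^{i+1}}\ \frac{k^3}{(nr_k)^2}\bigg).
\]
\end{theorem}

In particular, for $T\ge64n$, matching at every $k$ the gap $k^{3/2}/(n\sqrt T)$, which an informed player obtains with $\Theta(T)$ pulls, takes $\Theta(T\log n)$ pulls.

Next, suppose that the number of evictions is a random variable $K\in\{0,\dots,n-1\}$, independent of the play. The player knows its distribution and sees its value after sampling. Let $k_{\max}\ge1$ be its largest possible value, let $K'$ be an independent copy, and put
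\[
\Psi=\E\big[KK'\min(K,K')\big].
\]

\begin{theorem}\label{thm:random}
For $0<r\le\frac1{20n}\sqrt{\Psi/k_{\max}}$, the sample complexity of guaranteeing $\E[G_K]\le r$ is
\[
\Theta\Big(\frac{\Psi}{(nr)^2}\Big).
\]
\end{theorem}

A constant $K$ recovers the second bound in \eqref{eq:known}. The theorem does not follow by choosing targets $r_k$ with average $r$ in Theorem~\ref{thm:r}, because one instance need not be the worst for all capacities. When $\P[K\ge j]=j^{-3/2}$ for $j\in[n-1]$, that approach gives $\log^3n$ in the numerator, whereas $\Psi=\Theta(\log n)$.

Finally, we let the capacity shrink during play. A \emph{schedule} is a sequence of integers $0\le d_1\le\dots\le d_k$ with $k\in[n-1]$. The player makes at most one pull per round, and its $j$-th eviction takes place irrevocably after round $d_j$. Let $\OPT(d)$ be the minimax expected final gap for a player who knows $d$. An \emph{online} player learns of evictions only when they are due. Its \emph{competitive ratio} is the supremum over $d$ of its worst-case expected gap divided by $\OPT(d)$.

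\begin{theorem}\label{thm:online}
For every schedule $d$,
\[
\OPT(d)=\Theta(\rho(d)),\qquad\text{where}\quad
\rho(d)=\max_{j\le k}\ \frac jn\min\Big\{1,\sqrt{j/d_j}\Big\}.
\]
The optimal competitive ratio of an online player is $\Theta(\sqrt{\log n})$.
\end{theorem}

Here $j/0=\infty$. A known schedule is only as hard as its worst deadline, so the losses from successive evictions do not accumulate. The optimal online ratio is attained by a sampling rule that never looks at the rewards.

\subsection*{Related Work}

Selecting a subset of fixed size that contains the best population is a classical problem~\cite{DS68}. It entered streaming bandits as arm trapping~\cite{AW22} and was named BAR in~\cite{HYZ24}; see also~\cite{YZZ25}. Irreversible shortlists across related bandits are studied in~\cite{LAC26}. The closest work is~\cite{CHZ25}, whose two sample complexity bounds are the single-capacity cases of Theorems~\ref{thm:pac} and~\ref{thm:r}. We use its idea of exposing only a random subset of the arms to eviction. We are not aware of earlier bounds for a capacity revealed after sampling.

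For PAC identification, the order of the sample complexity is due to~\cite{EMM06,MT04}. Hassidim, Kupfer and Singer~\cite{HKS20} attained the leading constant $\frac12$, and Section~\ref{sec:sharp} borrows their idea of eliminating almost all arms in a first stage. Knockouts with growing match lengths go back to~\cite{FRPU94,FOPS17}. Identification guarantees that hold for every $\eps$ at once appear in~\cite{ZSSJ23}.

Other prices of adaptation are known, for unknown gaps under a fixed budget~\cite{CL16} and for an unknown number of optimal arms~\cite{ZN20,JDZZG26}. There the missing information concerns the instance. Here it concerns the answer that will be requested. Successive Rejects~\cite{ABM10} also combines an elimination order with a harmonic allocation, but it gives the fewest pulls to the first arm rejected. Our algorithm for Theorem~\ref{thm:pac} spends its longest duel on the first eviction.

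Our lower bounds use the usual instances with one raised arm, together with a change of measure as in~\cite{MT04,KCG16,CHZ25}. The additional step is to extract from an algorithm one sequence of numbers that limits its performance for all $k$ and $\eps$ simultaneously (Lemma~\ref{lem:effort}).

\section{Notation and Preliminaries}

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $n\ge2$. Throughout, $h=\lfloor n/4\rfloor$, so $n/4<h+1\le n-1$. Requirements have $k\in[n-1]$ and $\eps,\delta>0$, and we abbreviate $\lambda=\log\frac k{n\delta}$. The two expressions in Theorem~\ref{thm:pac} agree by the following fact.

\begin{fact}\label{fact:dyadic}
Let $c_i$ be the maximum of $k\lambda/\eps^2$ over requirements with $2^i\le k<2^{i+1}$. Then $\frac14\sum_ic_i\le W\le2\sum_ic_i$.
\end{fact}
\begin{proof}
Requirements of scale $i$ affect only indices $j<2^{i+1}$ and contribute at most $c_i/2^i$ to each. Conversely, if $c_i>0$, then $w_j\ge c_i/2^{i+1}$ for each of the at least $2^{i-1}$ integers $j\in(2^{i-1},2^i]$. These ranges are disjoint.
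\end{proof}

\subsection{Retention with an Unknown Capacity}

Arm $i$ gives independent rewards in $[0,1]$ from a fixed distribution with mean $\mu_i$. We fix a best arm $i^*$ and call arm $i$ \emph{$\eps$-optimal} if $\mu_{i^*}-\mu_i<\eps$.

An algorithm knows the guarantees it must provide. It samples adaptively, possibly with internal randomness, until a stopping time $T$. It is then told $k$ and chooses a set $E$ of $k$ arms to evict, without further pulls. Its gap is $G_k=\mu_{i^*}-\max_{i\notin E}\mu_i$, with $G_0=0$. The \emph{sample complexity} is the infimum, over algorithms that provide the guarantees, of the worst-case value of $\E[T]$.

Our lower bounds hold in this model, already for Bernoulli arms. Our algorithms have two further properties. They use a deterministic number of pulls, and they output a single \emph{eviction order} whose first $k$ entries are the answer for $k$.

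\subsection{Duels and Knockouts}

In a \emph{duel of length $u$}, two arms receive $u$ fresh pulls each, and the one with the smaller empirical mean loses. Ties, including the case $u=0$, are broken arbitrarily. Hoeffding's inequality gives the following.

\begin{fact}\label{fact:hoeffding}
An average of $u$ rewards deviates from its mean by at least $x$ in a given direction with probability at most $e^{-2ux^2}$. In a duel of length $u$, an arm loses to an opponent that is worse by at least $x$ with probability at most $e^{-ux^2}$.
\end{fact}

For an integer $u\ge0$, the procedure $\Knock(S,u)$ runs in stages $i=0,1,\dots$ until one arm of $S$ remains. Stage $i$ pairs up the remaining arms, with at most one sitting out, plays duels of length $\lceil u(3/2)^i\rceil$, and removes the losers. We include its standard analysis in the form that we need.

\begin{lemma}\label{lem:knock}
$\Knock(S,u)$ uses at most $16|S|u$ pulls. Let $Z$ be the largest mean in $S$ minus the winner's mean. Then $\P[Z\ge\eps]\le6e^{-u\eps^2/100}$ for every $\eps>0$, and $\E[Z]\le\min\{1,54/\sqrt u\}$.
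\end{lemma}
\begin{proof}
Stage $i$ has at most $|S|/2^i$ duels, each using at most $4u(3/2)^i$ pulls. Summing gives the first claim.

Put $\eps_i=\frac\eps{10}(\frac9{10})^i$ and $y=u\eps^2/100$. If $Z\ge\eps$, then in some stage $i$ the best remaining arm loses to an opponent that is worse by at least $\eps_i$. Since $\frac32(\frac9{10})^2\ge\frac65$, this has probability at most
\[
\sum_{i\ge0}e^{-y(1+i/5)}=\frac{e^{-y}}{1-e^{-y/5}}.
\]
For $y\ge1$ this is at most $6e^{-y}$, and for $y<1$ the claimed bound exceeds one. Integrating the tail gives the bound on $\E[Z]$.
\end{proof}

\section{PAC Guarantees for Many Capacities}

We first give an algorithm that assigns a separate duel to each early eviction. We then prove the matching lower bound, and finally sharpen both sides to obtain the leading constant.

\subsection{Upper Bound}

\begin{algorithm}[ht]
\caption{An eviction order from duels}\label{alg:duels}
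\textbf{Input:} nonnegative integers $u_1,\dots,u_h$ and $u_*$
\begin{algorithmic}[1]
\State Draw a uniformly random permutation $\sigma$ of the arms.
\For{$j=1,\dots,h$}
\State Play a duel of length $u_j$ between $\sigma(2j-1)$ and $\sigma(2j)$.
\State Put the loser at position $j$ of the eviction order.
\EndFor
\State Run $\Knock(S,u_*)$ on the set $S$ of the $n-h$ arms not yet placed.
\State Put its winner at position $n$ and fill the remaining positions arbitrarily.
\end{algorithmic}
\end{algorithm}

If $Z$ denotes the loss of the knockout in Algorithm~\ref{alg:duels}, then
\begin{equation}\label{eq:split}
G_k\le G_{\min(k,h)}+Z\cdot\mathbf 1[k>h].
\end{equation}

\begin{lemma}\label{lem:duels}
If the instance has exactly $g$ arms that are $\eps$-optimal, then for every $k\le h$,
\[
\P[G_k\ge\eps]\le\frac{2^{2-g}}n\sum_{j=1}^ke^{-u_j\eps^2}.
\]
\end{lemma}
\begin{proof}
The event $G_k\ge\eps$ means that all $g$ of these arms are evicted. Hence, for some $j\le k$, three things happen: $i^*$ is in duel $j$; the other $g-1$ arms occupy places in the other $k-1$ duels; and $i^*$ loses.

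The first event has probability $2/n$. Given the place of $i^*$, the second has probability at most $(\frac{2k-2}{n-1})^{g-1}\le2^{1-g}$. Given a permutation satisfying both, the opponent of $i^*$ is not $\eps$-optimal, so the third has probability at most $e^{-u_j\eps^2}$.
\end{proof}

The decay in $g$ will matter in Sections~\ref{sec:r} and~\ref{sec:time}. For now we use only $g\ge1$.

\begin{proposition}\label{prop:monotone}
Let $u_1\ge\dots\ge u_{n-1}\ge0$ be integers and let $u_*=u_{h+1}$. Algorithm~\ref{alg:duels} uses at most $66\sum_ju_j$ pulls, and for all $k\in[n-1]$ and $\eps>0$,
\[
\P[G_k\ge\eps]\le\frac{26k}{n}\,e^{-u_k\eps^2/400}.
\]
\end{proposition}
\begin{proof}
The duels use at most $2\sum_ju_j$ pulls. The knockout uses at most $16nu_{h+1}\le64(h+1)u_{h+1}\le64\sum_ju_j$.

For $k\le h$, the tail bound follows from Lemma~\ref{lem:duels}. For $k>h$, apply Lemmas~\ref{lem:knock} and~\ref{lem:duels} at accuracy $\eps/2$ to \eqref{eq:split}. This bounds the probability by $\frac{2h}ne^{-u_k\eps^2/4}+6e^{-u_k\eps^2/400}$, and $6\le24k/n$.
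\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:pac}]
Take $u_j=\lceil Cw_j\rceil$ with $C=400(1+4/\beta)$. Every requirement has $\lambda\ge\beta$. Thus every nonzero $Cw_j$ is at least one, and the algorithm uses $O(W)$ pulls. For each requirement, $u_k\eps^2/400\ge\lambda+4$. Its failure probability is therefore at most $26e^{-4}\cdot\frac kne^{-\lambda}\le\delta$.
\end{proof}

\subsection{Lower Bound}

Let $H_0$ be the instance in which every arm is Bernoulli with mean $\frac12$. Let $H_i^\eps$ be the same instance with the mean of arm $i$ raised to $\frac12+\eps$. We write $\E_0$ and $\P_i^\eps$ for expectation and probability on these instances. On $H_i^\eps$, the gap is $\eps$ if arm $i$ is evicted and zero otherwise.

Separate lower bounds for different $k$ cannot simply be added, as they might count the same pulls. We instead measure how much evidence the algorithm has about each arm, and sort the arms by this measure. The total evidence is limited by the number of pulls, and no set of $k$ arms carries more evidence than the first $k$.

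\begin{lemma}\label{lem:effort}
Fix $\theta\in(0,1]$ and a sampling rule with $\E_0[T]<\infty$. There are numbers $v_1\ge\dots\ge v_n\ge0$ with $\sum_jv_j\le(1+\theta)\E_0[T]$ such that the following holds. For every $k$, every $\eps\in(0,\frac14]$, and every rule that chooses a set $E$ of $k$ arms after sampling,
\[
\frac1n\sum_{i=1}^n\P_i^\eps[i\in E]\ \ge\ \frac1n\sum_{j=1}^kf_\eps(v_j),
\qquad
f_\eps(y)=\exp\Big(-3\eps\sqrt{y/\theta}-\frac{2\eps^2y}{1-4\eps^2}\Big).
\]
\end{lemma}
\begin{proof}
At time $T$, let $N_i$ be the number of pulls of arm $i$, and let $S_i$ be its number of ones minus its number of zeros. Put $Y_i=N_i+\theta S_i^2$. Write $Y_{(1)}\ge\dots\ge Y_{(n)}$ for the sorted values, and define $v_j=\E_0[Y_{(j)}]$.

On $H_0$, each pull changes one running sum $S_i(t)$ by a fair sign. Hence $\sum_iS_i(t)^2-t$ is a martingale. Stopping it at $\min(T,t)$ and applying Fatou's lemma gives $\E_0[\sum_iS_i^2]\le\E_0[T]$. Since $\sum_iN_i=T$, the bound on $\sum_jv_j$ follows.

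The likelihood ratio of a finished history under $H_i^\eps$ with respect to $H_0$ is
\[
\Lambda_i=(1+2\eps)^{(N_i+S_i)/2}(1-2\eps)^{(N_i-S_i)/2}=e^{aS_i-bN_i},
\]
where
\[
a=\tfrac12\log\frac{1+2\eps}{1-2\eps}\le3\eps,
\qquad
b=-\tfrac12\log(1-4\eps^2)\le\frac{2\eps^2}{1-4\eps^2}.
\]
As $|S_i|\le\sqrt{Y_i/\theta}$ and $N_i\le Y_i$, we have $\Lambda_i\ge f_\eps(Y_i)$. The function $f_\eps$ is decreasing. It is also convex, being the exponential of a convex function. Therefore
\[
\sum_{i=1}^n\P_i^\eps[i\in E]
=\E_0\Big[\sum_{i\in E}\Lambda_i\Big]
\ge\E_0\Big[\sum_{j=1}^kf_\eps(Y_{(j)})\Big]
\ge\sum_{j=1}^kf_\eps(v_j),
\]
where the last step is Jensen's inequality.
\end{proof}

For $\theta=1$ we will use the simpler bound
\begin{equation}\label{eq:phi}
f_\eps(y)\ge\varphi(\eps^2y),\qquad \varphi(x)=e^{-3\sqrt x-3x}.
\end{equation}
The function $\varphi$ is decreasing and convex, and $\varphi(1/36)>1/2$.

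\begin{lemma}\label{lem:count}
Suppose that an algorithm with $\E_0[T]<\infty$ meets $\R$, where every $\eps\le\frac14$. Let $v$ be given by Lemma~\ref{lem:effort}, and fix $\gamma\in(0,1)$. For a requirement $(k,\eps,\delta)$, put $x=\eps^2v_{\lceil\gamma k\rceil}$.
\begin{enumerate}
\item[(a)] Every requirement satisfies $3\sqrt{x/\theta}+\frac{2x}{1-4\eps^2}\ge\lambda+\log(1-\gamma)$.
\item[(b)] If $c>0$ and every requirement satisfies $x\ge c\lambda$, then $\E_0[T]\ge\frac{\gamma c}{1+\theta}W$.
\end{enumerate}
\end{lemma}
\begin{proof}
At least $(1-\gamma)k$ indices lie in $[\lceil\gamma k\rceil,k]$. Lemma~\ref{lem:effort} thus gives $\delta\ge(1-\gamma)\frac knf_\eps(v_{\lceil\gamma k\rceil})$. Taking logarithms proves (a).

For (b), fix $y>0$ and let $k=|\{j:w_j\ge y\}|$. If $k\ge1$, then by \eqref{eq:w} some requirement with this value of $k$ has $\lambda/\eps^2\ge y$, and so $v_{\lceil\gamma k\rceil}\ge cy$. In every case,
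\[
|\{j:v_j\ge cy\}|\ge\gamma\,|\{j:w_j\ge y\}|.
\]
Integrating over $y>0$ yields $\sum_jv_j\ge\gamma cW$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:pac}]
We may assume $\E_0[T]<\infty$. Take $\theta=1$ and $\gamma=\beta/2$. Since $\log(1-\gamma)\ge\frac12\log(1-\beta)\ge-\lambda/2$, Lemma~\ref{lem:count}(a) gives $3\sqrt x+3x\ge\lambda/2$. Hence
\[
x\ge\min\{\lambda^2/144,\ \lambda/12\}\ge\beta\lambda/144.
\]
Part (b) now gives $\E_0[T]\ge\beta^2W/576$.
\end{proof}

\subsection{The Leading Constant}\label{sec:sharp}

A duel loses a constant factor in two ways. It samples two arms to evict one, and it suffers from the noise of both. Larger groups remove both losses.

Fix an integer $q\ge4$, and put $\eta=1/q$ and $B=q^5$. A \emph{heat of length $u$} on at most $B$ arms pulls each arm $u$ times. The $q^2$ arms with the highest empirical means become finalists (all arms do, if there are fewer). The winner of the heat is chosen among the finalists by $\Knock$ with parameter $200q^2u$.

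\begin{lemma}\label{lem:heat}
A heat of length $u$ uses at most $(1+3200\eta)Bu$ pulls. For every $\eps>0$, its winner is worse than its best arm by at least $\eps$ with probability at most $(2^B+7)e^{-2(1-2\eta)^2u\eps^2}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:knock}, the number of pulls is at most $Bu+3200q^4u$. For the tail bound we may assume $u\ge1$. Let $\mu$ be the largest mean in the heat, and consider three bad events.
\begin{enumerate}
\item The best arm has empirical mean below $\mu-(1-2\eta)\eps$.
\item At least $q^2$ arms have empirical means exceeding their true means by $\eta\eps$ or more.
\item The knockout has loss at least $\eta\eps$.
\end{enumerate}
By Fact~\ref{fact:hoeffding}, the first has probability at most $e^{-2(1-2\eta)^2u\eps^2}$. By independence and a union bound over subsets, the second has probability at most $2^Be^{-2u\eps^2}$. By Lemma~\ref{lem:knock}, the third has probability at most $6e^{-2u\eps^2}$.

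Suppose that none occurs. If the best arm is not a finalist, all $q^2$ finalists have empirical mean at least $\mu-(1-2\eta)\eps$, and one of them is overestimated by less than $\eta\eps$. So in either case some finalist has mean above $\mu-(1-\eta)\eps$. The winner then has mean above $\mu-\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Upper bound.} Set $u_j=\big\lceil\frac{1+\eta}{2(1-3\eta)^2}w_j\big\rceil$. Permute the arms uniformly and cut them into consecutive groups of size $B$, the last possibly smaller. On group $i$, run a heat of length $u_{(i-1)(B-1)+1}$.

The eviction order starts with the non-winners of group $1$, then those of group $2$, and so on. These fill $p=n-\lceil n/B\rceil$ positions, and $p+1\ge n/2$. The winners of the heats come next. If there are at least two, we run $\Knock$ on them with parameter $200q^2u_{p+1}$ and put its winner last.

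Since $u$ is nonincreasing, the heats use at most
\[
(1+3200\eta)\Big(Bu_1+\frac B{B-1}\sum_ju_j\Big)
\]
pulls. The last knockout has at most $2n/B$ participants, so it uses $O(\eta^3nu_{p+1})=O(\eta^3\sum_ju_j)$ pulls. Rounding is negligible because the nonzero $w_j$ tend to infinity uniformly. Also $Bu_1=o(W)$ for fixed $q$. The total is thus at most $(\frac12+O(\eta)+o(1))W$.

Suppose that $k\le p$. The first $k$ evictions come from at most $k$ heats, all of length at least $u_k$, and the winners of these heats are retained. The arm $i^*$ lies in one of them with probability at most $Bk/n$, and Lemma~\ref{lem:heat} applies given the permutation.

Suppose instead that $k>p$, so that $k/n\ge\frac12$. Then $G_k\ge\eps$ requires a loss of at least $(1-\eta)\eps$ in the heat of $i^*$, or of at least $\eta\eps$ in the last knockout. We bound these events by Lemmas~\ref{lem:heat} and~\ref{lem:knock}.

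In both cases, for a constant $C_q$ depending only on $q$, every requirement satisfies
\[
\P[G_k\ge\eps]\le C_q\frac kn\,e^{-2(1-3\eta)^2u_k\eps^2}\le C_qe^{-\eta\lambda}\,\delta.
\]
This is eventually at most $\delta$, since $\min_\R\lambda\to\infty$. As $q$ is arbitrary, the upper bound follows.

\emph{Lower bound.} Apply Lemma~\ref{lem:count} with $\theta=\eta$ and $\gamma=1-\eta$. Part (a) reads
\[
3\sqrt{x/\eta}+(2+o(1))x\ge\lambda+\log\eta.
\]
If $x\le\lambda$, the square root is $o(\lambda)$. Hence $x\ge(\frac12-o(1))\lambda$ uniformly over $\R$. Part (b) gives $\E_0[T]\ge\frac{1-\eta}{1+\eta}(\frac12-o(1))W$, and $\eta$ is arbitrarily small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
We have $w_1=\dots=w_{k_-}$, so $w_1/W\le1/k_-\to0$. The same holds for each requirement on its own. Theorem~\ref{thm:sharp} therefore gives $T=(\frac12+o(1))M$, where $M=\max_\R k\lambda/\eps^2$. Moreover,
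\[
W\le\sum_{j=1}^{k_+}\frac M{\max(j,k_-)}=\Big(1+\log\frac{k_+}{k_-}+o(1)\Big)M,
\]
with equality in the stated case. Apply Theorem~\ref{thm:sharp} to $\R$.
\end{proof}

\section{\texorpdfstring{$r$}{r}-BAR with an Unknown Capacity}\label{sec:r}

We turn to the expected gap. Separate targets for the capacities reduce to the previous section. A random capacity needs a finer analysis of the duels.

\subsection{A Target for Each Capacity}

\begin{proof}[Proof of Theorem~\ref{thm:r}]
Let $\R=\{(k,\frac{2nr_k}k,\frac k{2n}):k\in\K\}$. This set satisfies the hypotheses of Theorem~\ref{thm:pac} with $\beta=\frac12$. By Fact~\ref{fact:dyadic}, its value $W$ has the order claimed in Theorem~\ref{thm:r}.

For the upper bound, take $u_j=\lceil Cw_j\rceil$, which uses $O(W)$ pulls. Integrating the tail in Proposition~\ref{prop:monotone} gives $\E[G_k]=O(k/(n\sqrt{u_k}))$. Since $w_k\ge(\frac k{2nr_k})^2\log2$ for $k\in\K$, this is at most $r_k$ for a large absolute constant $C$.

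For the lower bound, Markov's inequality shows that an algorithm with $\E[G_k]\le r_k$ for all $k\in\K$ meets $\R$.
\end{proof}

\subsection{A Random Capacity}

Write
\[
p_j=\P[K\ge j],\qquad V_j=\sum_{i\ge j}p_i=\E[(K-j+1)_+].
\]
For integers $1\le a\le b$, we have $\sum_{j\ge1}(a-j+1)_+(b-j+1)_+=\sum_{i=1}^ai(i+b-a)$. This lies between $a^2b/3$ and $a^2b$, because $ib/a\le i+b-a\le b$. Applying this to $K$ and $K'$ gives
\begin{equation}\label{eq:psi}
\Psi/3\le\sum_jV_j^2\le\Psi.
\end{equation}

\subsubsection{Upper Bound}

Each duel has its own worst value of $\eps$, and adding up these worst cases would lose too much. The next lemma puts the supremum over $\eps$ outside the sum. It holds on every instance, including those with gaps at many scales.

\begin{lemma}\label{lem:weak}
For arbitrary lengths $u_1,\dots,u_h$ and any $K$ independent of the play, Algorithm~\ref{alg:duels} satisfies
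\[
\E[G_{\min(K,h)}]\le\frac4n\ \sup_{0<\eps\le1}\ \eps\sum_{j=1}^hp_je^{-u_j\eps^2}.
\]
\end{lemma}
\begin{proof}
Let $D$ be the set of distinct positive values of $\mu_{i^*}-\mu_i$. For $\Delta\in D$, let $g(\Delta)\ge1$ be the number of $\Delta$-optimal arms. The gap takes values in $D\cup\{0\}$. Averaging Lemma~\ref{lem:duels} over $K$ therefore gives
\[
\E[G_{\min(K,h)}]
\le\sum_{\Delta\in D}\Delta\,\P[G_{\min(K,h)}\ge\Delta]
\le\sum_{\Delta\in D}\frac{2^{2-g(\Delta)}}n\,\Delta\sum_{j=1}^hp_je^{-u_j\Delta^2}.
\]
The function $g$ is strictly increasing on $D$, so $\sum_{\Delta\in D}2^{2-g(\Delta)}\le4$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:random}]
Run Algorithm~\ref{alg:duels} with
\[
u_j=\Big\lceil\Big(\frac{60V_j}{nr}\Big)^2\Big\rceil,
\qquad
u_*=\Big\lceil\Big(\frac{60p_{h+1}}{r}\Big)^2\Big\rceil.
\]
Since $p_j=V_j-V_{j+1}$, comparison with an integral gives, for every $\eps>0$,
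\[
\eps\sum_{j=1}^hp_je^{-u_j\eps^2}\le\eps\int_0^\infty e^{-(60\eps z/(nr))^2}\,dz\le\frac{nr}{60}.
\]
By \eqref{eq:split} and Lemmas~\ref{lem:knock} and~\ref{lem:weak}, we get $\E[G_K]\le\frac{4r}{60}+p_{h+1}\E[Z]\le\frac{4r}{60}+\frac{54r}{60}<r$.

The duels use $O(\Psi/(nr)^2+k_{\max})$ pulls by \eqref{eq:psi}. The knockout uses no pulls unless $k_{\max}>h$, and then it uses $O(np_{h+1}^2/r^2+k_{\max})$. We have $V_j\ge(h+2-j)p_{h+1}$ for $j\le h+1$, so $\Psi\ge(h+1)^3p_{h+1}^2/3\ge n^3p_{h+1}^2/192$. Finally, the assumption on $r$ says that $k_{\max}\le\Psi/(400(nr)^2)$. The total is thus $O(\Psi/(nr)^2)$.
\end{proof}

\subsubsection{Lower Bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:random}]
Apply Lemma~\ref{lem:effort} with $\theta=1$, use \eqref{eq:phi}, and average over $K$. For every $\eps\le\frac14$ and every index $\ell$,
\[
r\ge\frac\eps n\sum_jp_j\varphi(\eps^2v_j)\ge\frac\eps nV_\ell\,\varphi(\eps^2v_\ell),
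\]
where the second step uses $v_j\le v_\ell$ for $j\ge\ell$.

If $V_\ell\ge8nr$, choose $\eps=2nr/V_\ell$. Then $\varphi(\eps^2v_\ell)\le\frac12$, so $v_\ell\ge\frac1{36\eps^2}=\frac{V_\ell^2}{144(nr)^2}$. The remaining indices contribute at most $64(nr)^2k_{\max}$ to $\sum_\ell V_\ell^2$. By \eqref{eq:psi} and the assumption on $r$,
\[
2\E_0[T]\ge\sum_\ell v_\ell\ge\frac1{144}\Big(\frac{\Psi}{3(nr)^2}-64k_{\max}\Big)\ge\frac{\Psi}{864(nr)^2}.\qedhere
\]
\end{proof}

\section{A Shrinking Capacity}\label{sec:time}

This section proves Theorem~\ref{thm:online}. Fix a schedule $d$ with $k$ evictions, and put $r=\rho(d)$. By the definition of $\rho$,
\begin{equation}\label{eq:deadline}
d_j\ge\frac{j^3}{(nr)^2}\qquad\text{whenever } nr<j\le k.
\end{equation}

Both upper bounds use the following consequence of Lemma~\ref{lem:weak}.

\begin{lemma}\label{lem:quadratic}
If $s>0$ and the duel lengths satisfy $u_j\ge\lfloor j^2/(2ns)^2\rfloor$ for all $j\le\min(k,h)$, then $\E[G_{\min(k,h)}]\le20s$.
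\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:weak} with $K=k$. For $\eps\le1$, removing the floor costs at most a factor $e$. The expected gap is therefore at most
\[
\frac{4e}n\sup_{\eps>0}\ \eps\int_0^\infty e^{-(\eps z/(2ns))^2}\,dz=4e\sqrt\pi\,s\le20s.\qedhere
\]
\end{proof}

\subsection{Known Schedules}

\paragraph{Upper bound.}
Run Algorithm~\ref{alg:duels} with
\[
u_j=\Big\lfloor\frac{j^2}{(2nr)^2}\Big\rfloor,\qquad u_*=\Big\lfloor\frac1{2^{11}r^2}\Big\rfloor,
\]
and evict the $j$-th arm of its order after round $d_j$. We check that this arm is known in time.

The first $j$ duels take no pulls if $j\le nr$, and at most $j^3/(2(nr)^2)$ pulls otherwise. The knockout takes at most $n/(128r^2)\le(h+1)^3/(2(nr)^2)$ pulls. It takes none if $h+1\le nr$, since then $r>\frac14$. By \eqref{eq:deadline}, all deadlines are met. No arm is pulled after its position in the order has been fixed.

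The duels contribute at most $20r$ to the expected gap by Lemma~\ref{lem:quadratic}. The knockout contributes at most $\min\{1,54/\sqrt{u_*}\}=O(r)$. Hence $\OPT(d)=O(\rho(d))$.

\paragraph{Lower bound.}
Fix $j\le k$. Apply Lemma~\ref{lem:effort} with $\theta=1$ to the first $d_j$ rounds, taking $E$ to be the first $j$ evicted arms. Later evictions cannot reduce the gap. By \eqref{eq:phi} and convexity, for every $\eps\le\frac14$ the worst-case expected gap is at least
\[
\frac\eps n\sum_{i=1}^j\varphi(\eps^2v_i)\ge\frac{\eps j}n\,\varphi\Big(\frac{2\eps^2d_j}{j}\Big).
\]
For $\eps=\frac19\min\{1,\sqrt{j/d_j}\}$, the argument of $\varphi$ is below $1/36$. Maximizing over $j$ gives $\OPT(d)\ge\rho(d)/18$.

\subsection{Unknown Schedules}

\paragraph{Upper bound.}
An online player cannot tune the duels to $r$. Algorithm~\ref{alg:online} instead advances all duels together, the $j$-th at a speed proportional to $1/j$. Let $L=\lceil1+\log n\rceil$.

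\begin{algorithm}[ht]
\caption{Online retention}\label{alg:online}
\begin{algorithmic}[1]
\State Form $h$ disjoint random pairs as in Algorithm~\ref{alg:duels}.
\State Form a list of blocks $t=1,2,\dots$, where block $t$ contains both arms of pair $j$ for every $j\le h$ dividing $t$.
\State In even rounds, pull the next arm of the list. In odd rounds, cycle through all $n$ arms. Stay idle if the designated arm has been evicted or the list is empty.
\State For eviction $j\le h$, decide duel $j$ from the first $u_j=\lfloor d_j/(4Lj)\rfloor$ even-round rewards of its arms, and evict the loser.
\State When eviction $h+1$ is due, compare the remaining arms on their first $u_*=\lfloor d_{h+1}/(2n)\rfloor$ odd-round rewards. Keep an empirically best arm forever (any arm if $u_*=0$), and evict the others in arbitrary order as required.
\end{algorithmic}
\end{algorithm}

The first $Q$ blocks have total length $2\sum_{j\le h}\lfloor Q/j\rfloor\le2LQ$. Thus $\lfloor d_j/(4L)\rfloor$ blocks are complete by round $d_j$, and the rewards needed for duel $j$ are available. So are those needed in the last step.

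For a fixed schedule, the lengths $u_j$ are deterministic. The first $\min(k,h)$ evictions therefore have the same distribution as in Algorithm~\ref{alg:duels}. Moreover,
\[
u_j\ge\Big\lfloor\frac{j^2}{(2nr\sqrt L)^2}\Big\rfloor.
\]
This follows from \eqref{eq:deadline} when $j>nr$, and the right side is zero otherwise. By Lemma~\ref{lem:quadratic}, the duels contribute at most $20r\sqrt L$ to the expected gap.

Now suppose that $k>h$. We may assume $r\le\frac1{12}$, since the gap never exceeds one. Then \eqref{eq:deadline} gives $u_*\ge\lfloor1/(128r^2)\rfloor\ge1/(256r^2)$. Condition on the survivors of the duels, which are determined independently of the odd-round rewards. Let $\hat\mu_i$ denote the empirical means in the last step. The expected loss of the chosen arm relative to the best survivor is at most
\[
\E\big[\max_i(\hat\mu_i-\mu_i)\big]\le\sqrt{\frac{\log n}{2u_*}}=O\big(r\sqrt{\log n}\big),
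\]
because each $\hat\mu_i-\mu_i$ is centered and sub-Gaussian with variance proxy $1/(4u_*)$. Altogether, the expected gap is $O(\rho(d)\sqrt{\log n})=O(\OPT(d)\sqrt{\log n})$.

\paragraph{Lower bound.}
Consider an online player with a finite competitive ratio $c$. For $k\in[n-1]$, take the schedule with $k$ evictions, all due after round $T$. These schedules are indistinguishable during the first $T$ rounds. The player is thus an algorithm for an unknown capacity with at most $T$ pulls.

By the upper bound for known schedules, there is an absolute constant $C$ such that this algorithm satisfies
\[
\E[G_k]\le r_k:=\frac{Cc\,k^{3/2}}{n\sqrt T}\qquad\text{for all }k\in[n-1].
\]
For large $T$, every $r_k$ is at most $k/(8n)$. Theorem~\ref{thm:r} then gives $T=\Omega(T\log n/c^2)$. Hence $c=\Omega(\sqrt{\log n})$, which completes the proof of Theorem~\ref{thm:online}.\qed

\subsection{Difference between Knowing the Target and Knowing the Budget}

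The algorithm for known schedules uses only one number about the schedule, and its analysis works for any $r\ge\rho(d)$. A player who is given a target $r$ therefore achieves gap $O(r)$ on every schedule with $\rho(d)\le r$, without knowing the number of evictions or their times. In contrast, the online lower bound applies even to a player who knows the exact round in which all evictions will occur. Knowing the target removes the factor $\sqrt{\log n}$, and knowing the budget does not.

\section{Conclusion and Future Work}

We determined the cost of retention when the capacity is announced late, drawn at random, or reduced over time. In all three models, the lower bound comes from one sequence that records how an algorithm distributes its evidence. Disjoint random duels, followed by the selection of one arm to keep, match it up to a constant.

Three questions remain. Theorem~\ref{thm:pac} keeps $\delta$ a constant factor below the trivial value $k/n$, and we do not know how requirements combine closer to that value. We have not determined the leading constant of the online competitive ratio. Finally, one could let the capacity grow again and allow evicted arms to be reloaded at a cost, which would connect retention with paging.

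\end{document}
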